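# The Price of a Single Path: A Cube-Root Law for Exact Multi-Adapter Hosting in MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving many LoRA adapters normally takes a merged copy of the weights for each task, or an additional matrix multiplication in each layer. Single-path methods such as LatTE try to avoid both by widening the network and selecting the task with an elementwise mask. We determine the width needed to reproduce every adapted model exactly.

Consider $N$ generic rank-$r$ adapters on a width-$d$ multi-layer perceptron (MLP) with $L\ge5$ layers, SiLU, sigmoid or tanh activation, and $Nr\le d$. With real-valued gates, the optimal width is

$$d\cdot\min\{N^{1/2},\,(Nr^2)^{1/3}\}$$

up to a factor $O(\log^6 2N)$. Width $\lceil\sqrt N\rceil d$ suffices for $N$ unrelated networks, so low rank saves at most a constant factor until $N$ exceeds $r^4$. Beyond that point, locally decodable codes attain the cube root.

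With binary masks and $\Delta$ additional multiplications, the same adapters require $(L-2-\Delta)Nd^2$ weights. For SiLU this is attained up to $O(L\sqrt N d^2)$. In contrast, a pre-RMSNorm Transformer with $L$ blocks needs only binary masks and $O(NrL\log 2N)$ additional residual coordinates.

## 1 Introduction

LoRA (Hu et al., 2022) adapts a weight matrix $W$ to task $t$ through a low-rank update $B_tA_t$. A server holding $N$ adapters can store $N$ merged matrices. Alternatively, it can share $W$ and apply $A_t$ and $B_t$ in sequence.

Lee et al. (2026) proposed a third design, Latent Task Embedding (LatTE). It enlarges each matrix, performs one multiplication per layer, and isolates tasks by masking. With $Nr$ auxiliary coordinates for $N$ tasks, it matches LoRA's accuracy in their experiments. Their formal comparison covers linear networks and a restricted attention setting, and they list growth with the number of tasks as a limitation.

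This raises a question about every design of this kind: *how large must one network be to run $N$ nonlinear LoRA models, if tasks may change only elementwise operations?* Parameter counting gives little information, because for $Nr\le d$ all the adapters of a layer contain only $O(d^2)$ numbers. We show that the cost comes from having to make those numbers accessible from many different neurons.

We make three contributions, all for exact representation. The first two concern generic adapters on SiLU, sigmoid or tanh MLPs with at least five layers and $Nr\le d$.

1. We determine the optimal width under real-valued gates, in both $N$ and $r$, up to a polylogarithmic factor. Its exponent in $N$ changes from $1/2$ to $1/3$ at $N=r^4$.
2. We prove that, under binary masks, the choice between merged copies and additional multiplications is unavoidable. Even one rank-one adapter forces LatTE's auxiliary dimension to be at least $(\sqrt2-1)d$.
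3. We give a training-free conversion of arbitrary LoRA adapters on a pre-RMSNorm Transformer into one masked Transformer of the same depth. The added width is independent of $d$.

## 2 Related Works

**Inference-Efficient Adapters.** zFLoRA (Gowda et al., 2025) and LatTE fuse trainable blocks into the base multiplication. Wen and Chaudhuri (2024) obtain efficient batching by replacing the additive update with a multiplicative one, which elementwise gates can apply. These methods train new kinds of adapters, whereas we ask what it costs to reproduce given ones.

**Many Models in One Network.** Cheung et al. (2019) select models stored in shared matrices by elementwise context vectors. They analyze retrieval noise and ask how many models can be stored, noting that this should depend on the task family. Theorem 1 answers the exact version of their question for generic LoRA families. Adler and Shavit (2024) study the size of networks that compute Boolean features in superposition.

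**Expressivity and Identifiability.** Zeng and Lee (2024) bound the LoRA rank needed to represent one target. Mijoski and Karbevski (2026) study the width needed to absorb a skip connection exactly. Recovering neurons from the poles of a network goes back to Fefferman (1994) and was completed for tanh by Vlačić and Bölcskei (2021). We need a similar statement as a tool, and derive it from the theorem of Ax (1971).

**Codes and Symmetries.** Our construction uses codes with many disjoint recovery sets, familiar from locally decodable codes (Katz and Trevisan, 2000) and PIR codes (Fazeli et al., 2015). The codes are real versions of the classical Hadamard and Reed–Muller codes. Our lower bound counts information in small parts of a network, in the spirit of Nechiporuk (1966). The Transformer construction uses the rotation invariance of RMSNorm exploited by Ashkboos et al. (2024).

## 3 Our Method

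A *LoRA family* consists of the $N$ functions

$$f_t(x)=M_{t,L}\,\sigma(M_{t,L-1}\cdots\sigma(M_{t,1}x)),\qquad M_{t,\ell}=W_\ell+B_{t,\ell}A_{t,\ell},$$

where $W_\ell\in\mathbb R^{d\times d}$, $B_{t,\ell}\in\mathbb R^{d\times r}$, $A_{t,\ell}\in\mathbb R^{r\times d}$ and $r\ge1$. The family is *generic* if all entries of these matrices are algebraically independent over $\mathbb Q$. This holds almost surely under any joint density.

A *host* has matrices $H_1,\dots,H_{L+\Delta}$ and affine maps $f_{\rm in},f_{\rm out}$, all shared between tasks. For task $t$ it computes

$$x_0=g_{t,0}\odot f_{\rm in}(x),\qquad w_\ell=\lambda_{t,\ell}\odot H_\ell x_{\ell-1}+\beta_{t,\ell},\qquad x_\ell=g_{t,\ell}\odot\sigma(w_\ell).$$

We require $f_{\rm out}(w_{L+\Delta})=f_t(x)$ for all $t$ and $x$. Every host parameter may depend on the whole family.

- The host is **single-path** if $\Delta=0$.
- It is **gated** if $g$ and $\lambda$ are arbitrary real vectors, and **masked** if they are binary. The biases $\beta$ are unrestricted in both cases.
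- Its **width** is the largest dimension of any $H_\ell$. Its **size** is the total number of entries in these matrices.

LatTE's MLP is a single-path masked host in which $H_\ell$ contains $W_\ell$ as a block.

### 3.1 Hosting the multi-layer perceptron

**The grid construction.** Give each layer $m=\lceil\sqrt N\rceil$ blocks of $d$ units, and give the tasks distinct pairs $(b,c)\in[m]^2$. A task keeps block $b$ in even layers and block $c$ in odd layers. Each $d\times d$ block of $H_\ell$ is then used by at most one task and can store its merged matrix. The map $f_{\rm in}$ repeats the input, and $f_{\rm out}$ sums the blocks. This masked host has width $\lceil\sqrt N\rceil d$ and makes no use of low rank.

**The coded construction.** A *$(k,d)$-code of length $n$* is a matrix $E\in\mathbb R^{k\times n}$ with the following property: for every $s\in[k]$, there are $d$ disjoint sets of columns, each summing to the basis vector $\mathbf e_s$. Let $P_s\in\{0,1\}^{n\times d}$ have the indicators of these sets as its columns. For all $\alpha,z\in\mathbb R^d$,

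$$E\big(P_s\alpha\odot\sigma(P_sz)\big)=\big(\alpha^\top\sigma(z)\big)\,\mathbf e_s. \tag{1}$$

Suppose a block of units holds copies of the true neurons in pattern $s$, and its gates hold a row of $A_t$. By (1), a fixed linear map then places the corresponding LoRA feature in slot $s$ and zero in every other slot. That map can be folded into the next shared matrix. The pattern becomes a third address alongside the input and output blocks, which produces the cube root.

### 3.2 Hosting the Transformer

We consider pre-RMSNorm Transformers as in Llama and Qwen. In each block, the query, key, value, gate and up matrices read the normalized residual stream. The output and down matrices write to the stream. All seven may carry adapters, and everything else is shared.

No coordinatewise activation acts on the stream itself. Each task can therefore use its own orthonormal basis for the stream, and different tasks can share most of their basis vectors.

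### 3.3 Comparison with LoRA

Write $\mu=\min\{N^{1/2},(Nr^2)^{1/3}\}$. All implied constants are absolute.

**Theorem 1.** *Let $L\ge5$ and $Nr\le d$.*

*(a) For any activation, every LoRA family has a single-path gated host of width $O(d\mu\log^6 2N)$. The logarithmic factor can be omitted if $N\le r^4$ or $d\ge2^{\lceil\sqrt N\rceil}$.*

*(b) For SiLU, sigmoid or tanh, every single-path gated host of a generic family has width $\Omega(d\mu)$.*

**Theorem 2.** *Let $L\ge3$, let the family be generic, and let $\sigma$ be SiLU, sigmoid or tanh.*

*(a) Every masked host with $L+\Delta$ matrices has size at least $(L-2-\Delta)Nd^2$. For SiLU, $Nr\le d$ and $0\le\Delta\le L-2$, the minimum size is*

$$(L-2-\Delta)Nd^2+O(L\sqrt N\,d^2).$$

*(b) Every single-path masked host has width at least $\sqrt N\,d$. If $H_\ell$ contains $W_\ell$ as a block for some $2\le\ell\le L-1$, its width is at least $\sqrt{N+1}\,d$.*

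**Theorem 3.** *Any $N$ rank-$r$ LoRA adaptations of an $L$-block pre-RMSNorm Transformer are computed exactly by one $L$-block pre-RMSNorm Transformer with a binary mask on its residual stream for each task. Its heads and feed-forward width are unchanged, and its residual width is at most*

$$d+7rLN\big(\lceil\log_2N\rceil+1\big).$$

Appendix A contains the proofs.

## 4 Efficiency and Scalability

**When Low Rank Helps.** For $N\le r^4$, Theorem 1(b) shows that the grid construction is optimal up to a constant. In this range, generic adapters need the same order of width as unrelated networks. For fixed $r$ and large $N\le d/r$, gates reduce the optimal size of a square host matrix from about $Nd^2$ to $N^{2/3}d^2$, up to logarithmic factors.

**Memory Against Latency.** By Theorem 2(a), each additional multiplication in a masked SiLU host saves one layer's worth of merged copies, to leading order. The first and last layers are exempt because $f_{\rm in}$ and $f_{\rm out}$ can perform half of a low-rank product.

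**Quantized Adapters.** Every gate in the coded construction is $0$, $1$, or an entry of some $A_{t,\ell}$. If those entries are $b$-bit integers, binary expansion rewrites $BA$ as $B'A'$, where $A'$ is binary and has $rb$ rows. For $Nrb\le d$, Theorem 1(a) therefore holds with *binary masks* and with $rb$ in place of $r$.

## 5 Conclusion

For generic families in the range of Theorem 1, exact single-path hosting follows a square-root law up to $r^4$ tasks and a cube-root law afterwards, up to logarithms. The correspondence between expansion and LoRA in linear networks thus fails in nonlinear MLPs. In Transformers, the symmetry of the residual stream restores exact simulation with additive overhead.

## Limitations

**Exactness.** The lower bounds concern exact representation of generic real weights. We prove no quantitative approximation bound, and the results do not contradict LatTE's measured accuracy. Section 4 shows that Theorem 2 can fail for quantized adapters.

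**Scope.** The lower bounds do not cover ReLU, GELU or Transformers. The optimal gated width for $Nr>d$ remains open, as does the need for the factor $L$ in Theorem 3. The constructions have large constants and have not been benchmarked.

## A Proof of Theorems

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *For $k\ge2$, there are $(k,d)$-codes of length at most $4d+2^k$ and of length $O((d+k^{5/2})\log^6 2k)$.*

*Proof.* For the first code, take the columns $(-1)^{|x|}x$ for $x\in\{0,1\}^k$. If $x_s=0$ and $|x|$ is odd, the columns at $x$ and $x+\mathbf e_s$ sum to $\mathbf e_s$. These are $2^{k-2}$ disjoint pairs. Repeat the code $\lceil d/2^{k-2}\rceil$ times.

For the second, let $\nu\ge2$ be least with $\nu^{5\nu}\ge k$. Put $K=\nu^5$ and $q=\nu K$, and choose distinct points $\omega_1,\dots,\omega_k\in\{0,\dots,K-1\}^\nu$. Interpolation followed by homogenization gives a homogeneous polynomial map $Q:\mathbb R^{1+\nu}\to\mathbb R^k$ of degree $q$ with $Q(1,\omega_s)=\mathbf e_s$. Take the columns

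$$E_{\tau,x}=\frac{(-1)^{q-\tau}}{q!}\binom q\tau Q(\tau,x),\qquad \tau\in\{0,\dots,q\},\quad x\in\{0,\dots,(\nu+1)qK-1\}^\nu.$$

Fix $s$. For $x\in\{0,\dots,\nu qK-1\}^\nu$, the lines $\{(\tau,x+\tau\omega_s):0\le\tau\le q\}$ are disjoint subsets of the index set. By the finite-difference formula, the sum along each line is the coefficient of $\tau^q$ in $Q(\tau,x+\tau\omega_s)$. This coefficient is $Q(1,\omega_s)=\mathbf e_s$.

There are $d_0=\nu^{12\nu}$ such lines and at most $3(q+1)d_0$ columns. Minimality of $\nu$ gives $\nu=O(\log2k)$ and $\nu^{5\nu}=O(\nu^5k)$. Hence $d_0=O(\nu^{12}k^{12/5})=O(k^{5/2})$. Repeat the code $\lceil d/d_0\rceil$ times. ∎

If $N\le r^4$, then $\mu=\sqrt N$ and the grid construction suffices. Otherwise put

$$k=\lceil(Nr^2)^{1/3}\rceil,\qquad m=\lceil(N/r)^{1/3}\rceil.$$

Then $km^2\ge N$, $m\le k\le\lceil\sqrt N\rceil$, and $k,mr=O(\mu)$. Since $r^5<Nr\le d$, also $k=O(d^{2/5})$. Lemma 1 gives a code of length $n=O(d\log^62N)$, or $n=O(d)$ when $d\ge2^{\lceil\sqrt N\rceil}$.

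**Addresses.** At the input, give the tasks distinct addresses $(s,b,c)\in\mathbb Z_k\times[m]\times[m]$. From each layer to the next, update the addresses by the bijection

$$(s,b,c)\mapsto(s+c,\,c,\,b).$$

A hidden layer has $k$ *plain blocks* of $d$ units, indexed by $\mathbb Z_k$. It also has $mr$ *code blocks* of $n$ units, indexed by $(b,\rho)\in[m]\times[r]$.

**Invariant.** Suppose task $t$ has address $(s,b,c)$ and true pre-activation $z$ at layer $\ell$. We maintain that plain block $s$ has pre-activation $z$, and that each code block $(b,\rho)$ has pre-activation $P_sz$.

The gate is one on plain block $s$. On code block $(b,\rho)$ it is $P_s\alpha_\rho$, where $\alpha_\rho^\top$ is row $\rho$ of $A_{t,\ell+1}$. It is zero elsewhere. All biases are zero, and $\lambda=1$ in hidden layers.

**The next matrix.** Fix a block $o$ of layer $\ell+1$, and say that a task *uses* $o$ if the invariant constrains $o$ for that task. Given $(s,b)$, at most one task with address $(s,b,\cdot)$ at layer $\ell$ uses $o$:

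- If $o$ is code block $(b',\rho')$, then $c=b'$. Put $\Pi_{o,s}=P_{s+b'}$.
- If $o$ is plain block $s'$, then $c\equiv s'-s\pmod k$, which determines $c$ because $m\le k$. Put $\Pi_{o,s}=I$.

Call this task $t(o,s,b)$. Omitting terms for which it does not exist, define

$$H_{\ell+1}[o,\text{plain }s]=\Pi_{o,s}W_{\ell+1},$$

$$H_{\ell+1}[o,\text{code }(b,\rho)]=\sum_s\Pi_{o,s}\,B_{t(o,s,b),\ell+1}[:,\rho]\;\mathbf e_s^\top E.$$

By (1), when task $t$ uses $o$, that block receives

$$\Pi_{o,s}\Big(W_{\ell+1}\sigma(z)+\sum_\rho B_{t,\ell+1}[:,\rho]\,\alpha_\rho^\top\sigma(z)\Big)=\Pi_{o,s}M_{t,\ell+1}\sigma(z).$$

This is the invariant at layer $\ell+1$.

**The two ends.** Let $f_{\rm in}(x)$ list $k$ copies of $x$ and the $N$ slots $A_{t,1}x$. A task with input address $(s,b,c)$ keeps copy $s$ and its own slot. These feed block $o$ through $\Pi_{o,s}W_1$ and $\Pi_{o,s}B_{t,1}$, which starts the invariant.

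The last layer has only plain blocks. The vector $\lambda_{t,L}$ keeps the task's block, and $f_{\rm out}$ sums the blocks. The width is at most $kd+\max\{mrn,Nr\}$, as claimed. ∎

### A.2 Every host contains the original neurons

In Sections A.2–A.4, $\sigma$ is SiLU, sigmoid or tanh, and the family is generic. We use the following case of Ax (1971, Theorem 3).

> If real-analytic functions $y_1,\dots,y_n$ on $\mathbb R^d$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+\operatorname{rank}(\partial y_i/\partial x_j)$ over $\mathbb C$.

Work in the fraction field of the complex-valued real-analytic functions on $\mathbb R^d$. Put $F_0=\mathbb C(x_1,\dots,x_d)$. Let $\mathcal O_m$ be the real-valued analytic functions on $\mathbb R^d$ that lie in $F_m$, and put $F_{m+1}=F_m(e^f:f\in\mathcal O_m)$. Set $\mathcal O_{-1}=\mathbb R$. Then $\sigma(\mathcal O_m)\subset\mathcal O_{m+1}$.

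**Lemma 2.** *Choose one representative from each pair $\pm z$ of nonconstant functions in $\bigcup_m\mathcal O_m$. The functions $1,x_1,\dots,x_d$ and $\sigma(z)$, with $z$ ranging over the representatives, are linearly independent over $\mathbb R$.*

*Proof.* We first claim that if $f_1,\dots,f_n\in\mathcal O_m$ are $\mathbb Q$-independent modulo $\mathcal O_{m-1}$, then their exponentials are algebraically independent over $F_m$.

Suppose they satisfy a relation. Descending through the tower gives a finite set $G\subset\mathcal O_{m-1}$ such that $\mathbb C(x,e^G)$ contains $G$, the $f_i$, and the coefficients of the relation. Choose a list $g$ from $G$ that is a basis of its rational span modulo constants. Append a list $x'$ of coordinates so that $(g,f,x')$ remains independent and spans all coordinates, modulo constants. Let $h$ be the length of this list.

Its Jacobian has rank $d$. By Ax's theorem, the list and its exponentials have transcendence degree at least $h+d$. They are all algebraic over $\mathbb C(x,e^g,e^f,e^{x'})$, which has $h+d$ generators. These generators are therefore algebraically independent. Since $\mathbb C(x,e^G)$ is algebraic over $\mathbb C(x,e^g)$, this contradicts the relation and proves the claim.

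The identity $\tanh z=2/(1+e^{-2z})-1$ reduces tanh to sigmoid. For sigmoid or SiLU, consider a nontrivial linear relation, and let $m$ be least such that all its arguments $z$ lie in $\mathcal O_m$. It gives a nonempty sum

$$\sum_i\frac{c_i}{1+e^{-z_i}}\in F_m,\qquad 0\ne c_i\in F_m,\quad z_i\in\mathcal O_m\setminus\mathcal O_{m-1}, \tag{2}$$

with the $z_i$ distinct up to sign. Number them so that no $z_i$ equals $\theta z_1$ with $\theta\in\mathbb R$ and $|\theta|>1$.

Modulo $\mathcal O_{m-1}$, the $z_i$ generate a free abelian group. Choose lifts $f_1,\dots,f_n$ of a basis with $-z_1=qf_1$ for a positive integer $q$. By the claim, $T_j=e^{f_j}$ are indeterminates over $F_m$. The denominators in (2) have the form $1+e^{a_i}T^{v_i}$, where $a_i\in\mathcal O_{m-1}$ and $v_i\in\mathbb Z^n$.

The first denominator is $1+T_1^q$, which vanishes at $T_1=\zeta:=\exp(\pi\sqrt{-1}/q)$. Another can vanish identically there only if $v_i=(v,0,\dots,0)$ and $e^{a_i}\zeta^v=-1$. Since $e^{a_i}>0$, this forces $a_i=0$ and makes $v/q$ an odd integer. Then $z_i=(v/q)z_1$, which we have excluded. The sum in (2) therefore has a pole along $T_1=\zeta$ and cannot lie in $F_m$. ∎

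Fix a task $t$, and let $z_{\ell,j}$, $1\le\ell\le L-1$, be the hidden pre-activations of $f_t$. A hidden unit of the host *plays* $(\ell,j)$ if its pre-activation is the function $\pm z_{\ell,j}$. Let $\tau(\ell,j)$ be the first host layer containing such a unit, or $\infty$ if there is none.

**Lemma 3.** *For all $j_1,\dots,j_{L-1}$,*

$$1\le\tau(1,j_1)<\dots<\tau(L-1,j_{L-1})\le L+\Delta-1.$$

*Let $n=\tau(\ell-1,j)$, and let $C$ be the set of units of layer $n$ playing $(\ell-1,j)$. If unit $a$ of layer $n+1$ plays $(\ell,i)$, then*

$$M_{t,\ell}[i,j]=\tilde\lambda_{t,a}\sum_{u\in C}H_{n+1}[a,u]\,\tilde g_{t,u}. \tag{3}$$

*Here $\tilde\lambda_{t,a}=\pm\lambda_{t,n+1}[a]$ and $\tilde g_{t,u}=\pm g_{t,n}[u]$, with signs depending only on the task and the unit.*

*Proof.* Each $M_{t,\ell}$ has nonzero entries and rows that are distinct up to sign. By induction on $\ell$ and Lemma 2, all the $z_{\ell,j}$ are nonconstant and distinct up to sign. Include them among the representatives.

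For SiLU, sigmoid and tanh respectively,

$$\sigma(w)=w+\sigma(-w),\qquad \sigma(w)=1-\sigma(-w),\qquad \sigma(w)=-\sigma(-w).$$

Thus every host pre-activation and activation has a unique expansion in the functions of Lemma 2.

Fix $z=z_{\ell,j}$ and follow the coefficient of $\sigma(z)$. By induction over host layers, it is zero in all pre-activations up to and including layer $\tau(\ell,j)$, and in all activations before that layer. In the activations of that layer, it is $\pm1$ for units playing $(\ell,j)$ and zero for the others.

The output has a nonzero coefficient on every $\sigma(z_{L-1,j})$, and $z_{\ell,i}$ has a nonzero coefficient on every $\sigma(z_{\ell-1,j})$. Downward induction gives the inequalities. Comparing coefficients of $\sigma(z_{\ell-1,j})$ in $w_{n+1}[a]=\pm z_{\ell,i}$ gives (3). ∎

### A.3 Proof of Theorem 1(b)

For a single-path host, Lemma 3 gives $\tau(\ell,j)=\ell$. Let the *class* $C^\ell_{t,j}$ be the set of units in layer $\ell$ playing $(\ell,j)$ for task $t$. For fixed $t$ and $\ell$, the $d$ classes are nonempty and disjoint, so the width $D$ is at least $d$. Pad every layer with idle units to width $pd$, where $p=\lceil D/d\rceil\le2D/d$.

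It suffices to derive a contradiction from

$$p^2\le\eta N,\qquad p^3\le\eta Nr^2 \tag{4}$$

for a sufficiently small absolute constant $\eta$. Implied constants below do not depend on $\eta$. Together with $Nr\le d$, (4) gives $r,p\le\eta d$.

We use three tools.

**Counting.** Let $X_1,\dots,X_n$ be disjoint finite sets of reals whose union is algebraically independent over a field $F\subset\mathbb R$. For any finite $Y\subset\mathbb R$, subadditivity of transcendence degree gives

$$\sum_i\big(|X_i|-\operatorname{trdeg}(X_i/F(Y))\big)\le|Y|. \tag{5}$$

Also, a point in a $\delta$-dimensional affine space defined over $F$ has transcendence degree at most $\delta$ over $F$.

**Sampling.** Suppose each task in some set has at least $d/2$ classes of size at least $\kappa\ge1$ in layer $\ell$. Let $1\le s\le d/1000$. Then some set $R$ of at most $3000sp/\kappa$ units meets at least $s$ classes for all but $N/20$ of these tasks.

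To see this, keep each unit independently with probability $1000s/(\kappa d)$. For a fixed task, the large classes are hit independently, each with probability at least $500s/d$. The expected number hit is at least $250s$, so Chebyshev's inequality bounds the failure probability by $4/250$. The expected size of $R$ is $1000sp/\kappa$. By Markov's inequality, some outcome has both $|R|$ and the number of failures at most three times their expectations.

**Spanning.** Fix $2\le\ell\le L-1$, a set $R$ in layer $\ell$, and a set $\mathcal T$ of tasks for each of which $R$ meets at least $s$ classes. For $t\in\mathcal T$, choose $s$ indices $I_t$ and units $a(t,i)\in R\cap C^\ell_{t,i}$ for $i\in I_t$.

Let $\Lambda_{t,j}\subset\mathbb R^{1+r}$ be the space of pairs $(\alpha,v)$ for which some *witness* $\gamma$ satisfies

$$\alpha W_\ell[i,j]+B_{t,\ell}[i,:]\,v=\tilde\lambda_{t,a(t,i)}\sum_{u\in C^{\ell-1}_{t,j}}H_\ell[a(t,i),u]\,\gamma_u\qquad(i\in I_t). \tag{6}$$

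By (3), it contains $(1,A_{t,\ell}[:,j])$. Put $\delta_{t,j}=\dim\Lambda_{t,j}-1\in[0,r]$.

Let $F$ be generated by the entries of $W_\ell$ and all $B_{t,\ell}$. Let $Y$ consist of the entries of $H_\ell[R,:]$ and the at most $Ns$ scalars $\tilde\lambda$ in (6). The slice $\alpha=1$ of $\Lambda_{t,j}$ is defined over $F(Y)$ and has dimension $\delta_{t,j}$. Applying (5) to the columns $A_{t,\ell}[:,j]$ gives

$$\sum_{t\in\mathcal T}\sum_{j=1}^d(r-\delta_{t,j})\le|R|\,pd+Ns. \tag{7}$$

We now examine three consecutive matrices.

**Step 1: The fourth matrix forces large classes in layer 3.** Apply sampling in layer 4 to all tasks, with $\kappa=1$ and $s=r$. The right side of (7) is at most $3000rp^2d+Nr=O(\eta)Ndr$. Hence all but $O(\eta)Nd$ pairs in $\mathcal T\times[d]$ have $\delta_{t,j}\ge r/2$.

The square matrix $B_{t,4}[I_t,:]$ is invertible. By (6), it embeds the slice $\alpha=0$ of $\Lambda_{t,j}$, which has dimension $\delta_{t,j}$, in a span of $|C^3_{t,j}|$ vectors. Thus $|C^3_{t,j}|\ge\delta_{t,j}$.

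For small $\eta$, at least $0.9N$ tasks therefore have at least $d/2$ classes of size at least $\lceil r/2\rceil$ in layer 3. In particular, $r\le4p$.

**Step 2: Most classes in layer 2 span many directions.** Apply sampling to those tasks in layer 3, with $\kappa=\lceil r/2\rceil$ and $s=60p$. From now on, $R,\mathcal T,I_t,\Lambda_{t,j}$ and $\delta_{t,j}$ refer to this application. We have

$$|R|=O(p^2/r),\qquad|\mathcal T|\ge0.85N.$$

The right side of (7) is $O(p^3d/r+Np)=O(\eta)Ndr$. Call $(t,j)$ *good* if

$$t\in\mathcal T,\qquad\delta_{t,j}\ge r/2,\qquad|C^2_{t,j}|\le10p.$$

The last condition fails for at most $d/10$ indices per task. At least $0.7Nd$ pairs are therefore good.

**Step 3: The second matrix confines classes to a small pool.** Put $m=\lceil20000p^2/r\rceil$. Since $r\le4p$, we have $m=O(p^2/r)$. By (4), $m=O(\eta)N$ and $pm=O(\eta)d$. For a set $T$ of tasks, write $U_j(T)=\bigcup_{t\in T}C^2_{t,j}$.

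Fix $T$ with $|T|=m$. Suppose a set $R'$ of units in layer 2 meets $U_j(T)$ for exactly $n$ indices $j$. By (3), the corresponding $n$ rows of $W_2$ lie in the field generated by the adapters together with:

- the $|R'|pd$ entries of $H_2[R',:]$;
- the $mpd$ gates of layer 1 for tasks in $T$;
- $n$ scalars $\tilde\lambda$.

Genericity gives $nd\le(|R'|+m)pd+n$, and so $n\le2p(|R'|+m)$.

Choose $R'$ by keeping each unit independently with probability $m/(pd)$. Then $\mathbb E n\le4pm$. A set of more than $200p^2$ units is hit with probability at least $1-e^{-200pm/d}\ge100pm/d$. Hence $|U_j(T)|\le200p^2$ for all but $d/25$ indices $j$.

For each such $j$, the sets $C^2_{t,j}\setminus U_j(T\setminus\{t\})$, $t\in T$, are disjoint subsets of $U_j(T)$. At most $800p^2/r\le m/25$ of them have more than $r/4$ elements.

Now draw $T$, then $t\in T$, and $j$, all uniformly, and put $U=U_j(T\setminus\{t\})$. With probability at least $0.7-2/25=0.62$,

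$$(t,j)\text{ is good},\qquad|U|\le200p^2,\qquad|C^2_{t,j}\setminus U|\le r/4. \tag{8}$$

Given $j$ and $T\setminus\{t\}$, the task $t$ is uniform among $N-m+1$ tasks. We can therefore fix one index $j$ and one set $U$ for which (8) holds for at least $N/2$ tasks.

**Step 4: The pool cannot hold the adapters of the third matrix.** Let $F$ be generated by the entries of $W_3$, and let $Y$ consist of the entries of $H_3[R,U]$. Fix a task satisfying (8).

The vectors in $\Lambda_{t,j}$ that have a witness supported on $U$ form a subspace of codimension at most $r/4$. Write its dimension as $\theta+1$. Then $\theta\ge r/4$, and in particular $\theta\ge1$.

Choose a basis of this subspace, arranged as the rows of a matrix $G$, and a witness supported on $U$ for each row. These choices involve at most

$$(\theta+1)(r+1+10p)\le30\theta p$$

real numbers. Adjoin them to $F(Y)$ to obtain a field $F'$.

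For $i\in I_t$, put $\xi_i=(W_3[i,j],B_{t,3}[i,:])^\top$. By (6), $G\xi_i\in\mathbb Ry_i$ for some vector $y_i$ with entries in $F'$. The space $\{\xi:G\xi\in\mathbb Ry_i\}$ is defined over $F'$ and has dimension at most $r+1-\theta$. Since $W_3[i,j]\ne0$, fixing the first coordinate at this value lowers its dimension by one. Thus $B_{t,3}[i,:]$ has transcendence degree at most $r-\theta$ over $F'$.

With $s=60p$, it follows that

$$\operatorname{trdeg}\big(B_{t,3}[I_t,:]/F(Y)\big)\le30\theta p+s(r-\theta)=sr-30\theta p\le sr-7pr.$$

Apply (5) to these submatrices for the at least $N/2$ tasks:

$$\tfrac72Npr\le|R|\,|U|=O(p^4/r).$$

Hence $Nr^2=O(p^3)$, which contradicts (4) for small $\eta$. ∎

### A.4 Proof of Theorem 2

**Lower bounds.** Fix $t$. For $2\le\ell\le L-1$, call the entry $M_{t,\ell}[i,j]$ *tight* if $\tau(\ell,i)=\tau(\ell-1,j)+1$.

Along any sequence $j_1,\dots,j_{L-1}$, Lemma 3 gives $L-2$ positive increments of $\tau$ with sum at most $L-2+\Delta$. At least $L-2-\Delta$ of them equal one. Averaging over all sequences shows that each task has at least $(L-2-\Delta)d^2$ tight entries.

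For a masked host, (3) expresses each tight entry as an integer combination of host matrix entries. The numbers $M_{t,\ell}[i,j]$ are linearly independent over $\mathbb Q$, because each contains its own monomial $B_{t,\ell}[i,1]A_{t,\ell}[1,j]$ in algebraically independent numbers. The host entries therefore span a rational space of dimension at least $(L-2-\Delta)Nd^2$.

If $\Delta=0$, then for each $2\le\ell\le L-1$ the rational span of the entries of $H_\ell$ contains all $Nd^2$ numbers $M_{t,\ell}[i,j]$. If $H_\ell$ also contains $W_\ell$, that span has dimension at least $(N+1)d^2$. This proves (b).

**Upper bound.** Start from the grid construction, whose matrices have $Nd^2+O(\sqrt N d^2)$ entries each. Define

$$X_\ell=[W_\ell;A_{1,\ell};\dots;A_{N,\ell}],\qquad Z_\ell=[I,B_{1,\ell},\dots,B_{N,\ell}].$$

Applying $X_\ell$, masking the slots of all other tasks, and applying $Z_\ell$ computes $M_{t,\ell}$. The intermediate dimension is $d+Nr\le2d$.

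Use this factorization in the first layer with $f_{\rm in}=X_1$, and in the last with $f_{\rm out}=Z_L$. Use it also in $\Delta$ inner layers, passing the intermediate vector through the additional activation by $y=\sigma(y)-\sigma(-y)$. Repeat each factor across the $\lceil\sqrt N\rceil$ grid blocks that it reads or writes.

Each resulting matrix has $O(\sqrt N d^2)$ entries, and $L-2-\Delta$ grid matrices remain. ∎

### A.5 Proof of Theorem 3

Absorb the RMSNorm gains into the matrices that follow them. This does not increase the rank of any update. Let $Y_t\subset\mathbb R^d$ be spanned by the rows of $A$ in all reading adapters of task $t$ and the columns of $B$ in all its writing adapters. Then $\dim Y_t\le7rL$.

Place the tasks at the leaves of a full binary tree of height $\lceil\log_2N\rceil$. For a node $v$, let $S_v$ be the sum of the spaces $Y_t$ below it. Form a matrix $\Phi\in\mathbb R^{D\times d}$ whose blocks of rows are orthonormal bases of:

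- $S_{\rm root}^\perp$;
- $S_{{\rm parent}(v)}\cap S_v^\perp$, for each non-root node $v$;
- $Y_t$, for each task $t$.

The block of $v$ has dimension at most $\dim S_{{\rm sibling}(v)}$. Each level of the tree thus contributes at most $7rLN$ rows, as do the task blocks together. This gives the stated bound on $D$.

The mask $g_t$ keeps the root block, the blocks along the path to leaf $t$, and the block of $Y_t$. These spaces form an orthogonal decomposition of $\mathbb R^d$. Hence $\Phi_t=\operatorname{diag}(g_t)\Phi$ satisfies $\Phi_t^\top\Phi_t=I$.

Let $\Psi_t$ be $\Phi$ with every block except that of $Y_t$ set to zero, and put $\kappa=\sqrt{D/d}$. For each reading or writing matrix $W$ with adapters $B_tA_t$, use respectively

$$H^{\rm read}=\kappa^{-1}\Big(W\Phi^\top+\sum_tB_tA_t\Psi_t^\top\Big),\qquad H^{\rm write}=\kappa\Big(\Phi W+\sum_t\Psi_tB_tA_t\Big).$$

By the definition of $Y_t$, we have $A_t\Psi_t^\top\Phi_t=A_t$ for a reading adapter and $\Psi_tB_t=\Phi_tB_t$ for a writing adapter. The mask removes the blocks of all other $Y_{t'}$. Therefore

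$$H^{\rm read}\,\kappa\Phi_t=W+B_tA_t,\qquad\operatorname{diag}(g_t)H^{\rm write}=\kappa\Phi_t(W+B_tA_t).$$

Treat the embedding as a write and the output head as a read, both without adapters. The map $z\mapsto\kappa\Phi_tz$ preserves the mean square of the coordinates, so it commutes with unit-gain RMSNorm.

By induction over sublayers, the host's stream at every token is $\kappa\Phi_tz$, where $z$ is the stream of the model adapted to task $t$. All attention computations, feed-forward activations and output logits coincide with those of that model. ∎
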